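# A short existence proof for a class of hemivariational-like inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main existence theorem of Mahalik, Nahak and Agarwal for hemivariational-like inequalities involving a trifunction, a set-valued mapping and a perturbing bifunction. The constraint set is a nonempty, bounded, closed and convex subset of a reflexive Banach space. The data satisfy joint monotonicity, antisymmetry, convexity and semicontinuity conditions. The proof uses one family of weakly compact sets and one application of Brouwer's theorem. It does not need compactness of the values of the set-valued mapping, and the solution it produces works with every element of the corresponding value. Unbounded constraint sets are then treated under a coercivity condition.

**Key Words:** Hemivariational-like inequality, Joint monotonicity, Hemicontinuity, Brouwer's theorem, Existence results

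**Mathematics Subject Classification:** Primary 49J40, 47H04; Secondary 47J20.

## 1 Introduction

Hemivariational inequalities go back to Panagiotopoulos [1], who used Clarke's calculus [2] to describe mechanical systems with nonconvex and nonsmooth energies. Existence theorems of Hartman–Stampacchia type were obtained for them in [3], and versions for set-valued mappings followed in [4–8]. Recently, Mahalik, Nahak and Agarwal [9] brought several of these problems into one framework.

Let $E$ be a real reflexive Banach space with dual $E^*$, let $F$ be a real Banach space, and let $C\subset E$ be nonempty, closed and convex. The data are a mapping $A:C\to2^{E^*}$ with nonempty values, a locally Lipschitz function $J:F\to\mathbb R$, a bounded linear operator $\gamma:E\to F$, and mappings
$$T:E^*\times C\times C\to\mathbb R,\qquad \beta:C\times C\to E,\qquad \mu:C\times C\to[-\infty,+\infty].$$
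Put $\mathcal D(\mu)=\{u\in C:\mu(u,v)>-\infty\text{ for all }v\in C\}$, and write $J^\circ$ for Clarke's directional derivative. The *generalized hemivariational-like inequality problem* (GHLIP) of [9] asks for $u\in\mathcal D(\mu)$ and $u^*\in A(u)$ with
$$T(u^*,u,v)+J^\circ\big(\gamma(u);\gamma(\beta(v,u))\big)+\mu(u,v)\ge0,\qquad\forall v\in C.\tag{1.1}$$
Let $\Theta$ be the set of all such $u$. Some special cases place the problem in the literature.

- (i) For $T(u^*,u,v)=\langle u^*,v-u\rangle$ and $\beta(v,u)=v-u$, one gets the problem of Wangkeeree and Preechasilp [7]. Taking also $\mu=0$ gives that of Zhang and He [5].
- (ii) If in (i) we take $\mu(u,v)=\rho(v)-\rho(u)$ with $\rho$ convex, we get the problem of Tang and Huang [6]. Costea and Lupu [4] treated it in integral form for monotone, lower hemicontinuous $A$. Ceng, Yao and Yao [8] allowed a more general $\beta$.
- (iii) If in (i) we take $J=0$, $\mu=0$ and $A$ single-valued, we get the classical variational inequality.
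- (iv) For $T=0$ and $J=0$, one gets Fan's inequality [10].

The main result of [9], its Theorem 3.1, asserts that $\Theta\neq\emptyset$ for bounded $C$ under the hypotheses recalled in Remark 3.1 below. The proof given there is the only one we know of the full statement. It first shows that (1.1) is equivalent to a Minty-type problem. This takes two applications of Nadler's theorem, a weakly convergent subsequence in $A(u)$, and a separate argument that its limit serves for every $v$. Five further steps, involving two set-valued mappings, lead to Fan's KKM lemma [11]. For its special case, [4] likewise uses an equivalence theorem, two set-valued mappings and the KKM lemma.

We prove the full theorem, under fewer hypotheses, in two paragraphs that rest on three immediate properties of the left side of (1.1). Two choices account for the saving. First, we attach one set to each point of the graph of $A$. The distances to finitely many of these sets define a map to which Brouwer's theorem applies directly, so no KKM mapping is needed. Second, we fix $u^*\in A(u)$ before the test point $v$. Then no limit has to be extracted from $A(u)$, and the question of its dependence on $v$ does not arise.

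The underlying ideas are classical. Combining a finite cover with Brouwer's theorem is the method of Debrunner and Flor [12] and Browder [13]. Tarafdar [14] gave a direct fixed point proof for case (iii) with a monotone hemicontinuous operator. Testing along a segment is Minty's device [15], and its use with a prescribed $u^*$ appears in [4, Theorem 1]. The works [4, 14] are the closest to our argument. Our contribution is to combine these ideas into a short proof for the whole of (1.1).

Section 2 collects the definitions and the textbook facts that we use. Section 3 proves the main theorem, Section 4 deals with unbounded constraint sets, and Section 5 concludes.

## 2 Preliminaries and mathematical background

We write $\rightharpoonup$ for weak convergence and $\operatorname{Gr}(A)$ for the graph of $A$. Distances are taken in norm, and "u.s.c." means upper semicontinuous.

**Definition 2.1** ([9]). $T$ and $A$ are *jointly monotone* if $T(u^*,u,v)+T(v^*,v,u)\le0$ for all $(u,u^*),(v,v^*)\in\operatorname{Gr}(A)$.

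**Definition 2.2.** $A$ is *norm lower hemicontinuous* if, for all $u,v\in C$ and $u^*\in A(u)$,
$$\operatorname{dist}\big(u^*,A(u+t(v-u))\big)\to0\qquad\text{as }t\to0^+.$$

**Remark 2.1.** In [9], $A$ is assumed to be *$H$-hemicontinuous*, which means that the Hausdorff distance $H(A(u+t(v-u)),A(u))$ tends to $0$ as $t\to0^+$. This distance is at least the one in Definition 2.2. Hence $H$-hemicontinuity implies norm lower hemicontinuity.

A function $g:C\to[-\infty,+\infty]$ is convex if its epigraph is convex. For such $g$ and a convex combination $x=\sum_i\lambda_ix_i$ with all $\lambda_i>0$,
$$g(x_i)\le0\text{ for all }i,\text{ and }g(x_i)<0\text{ for some }i\quad\Longrightarrow\quad g(x)<0.\tag{2.1}$$
Indeed, choose real numbers $a_i\le0$, not all zero, with $g(x_i)\le a_i$. Then $g(x)\le\sum_i\lambda_ia_i<0$.

We use three standard results.

**Lemma 2.1** ([2, Proposition 2.1.1]). *For each $y\in F$, the function $J^\circ(y;\cdot)$ is finite and sublinear. Moreover, $J^\circ$ is u.s.c. on $F\times F$.*

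**Lemma 2.2** (Eberlein–Šmulian; see [16, Section 2.8]). *In a reflexive Banach space, every bounded and sequentially weakly closed set is weakly compact.*

**Lemma 2.3** (Brouwer; see [17]). *A continuous self-map of a nonempty compact convex subset of a finite-dimensional normed space has a fixed point.*

Our hypotheses are the following.

- **(H1)** $\beta$ is affine in its first argument and sequentially weakly continuous in its second, and $\beta(u,u)=0$ for all $u\in C$.
- **(H2)** $A$ is norm lower hemicontinuous, and $T$ and $A$ are jointly monotone.
- **(H3)** For all $p\in E^*$ and $u,v\in C$, the function $T(p,u,\cdot)$ is convex, $T(p,u,v)=-T(p,v,u)$, and $T(\cdot,\cdot,v)$ is sequentially weakly u.s.c. on $E^*\times C$.
- **(H4)** For all $u,v\in C$, we have $\mu(u,u)=0$, the function $\mu(u,\cdot)$ is convex, and $\mu(\cdot,v)$ is sequentially weakly u.s.c.
- **(H5)** If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $E$, then $\limsup_nJ^\circ(\gamma(x_n);\gamma(y_n))\le J^\circ(\gamma(x);\gamma(y))$.

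## 3 Existence for GHLIP with a bounded constraint set

For $p\in E^*$ and $u,v\in C$, put
$$\Phi(p,u,v)=T(p,u,v)+J^\circ\big(\gamma(u);\gamma(\beta(v,u))\big)+\mu(u,v).$$
The first two terms are real, so the sum is always defined.

**Proposition 3.1.** *Under (H1)–(H5), the following hold.*

- (a) *$\Phi(p,u,\cdot)$ is convex, and $\Phi(p,u,u)=0$.*
- (b) *$\Phi(\cdot,\cdot,v)$ is sequentially weakly u.s.c. on $E^*\times C$.*
- (c) *$\Phi(u^*,u,v)\le\Phi(v^*,u,v)$ for all $(u,u^*),(v,v^*)\in\operatorname{Gr}(A)$.*

*Proof.* (a) Each of the three terms is convex in $v$ and vanishes at $v=u$. For the middle term, this follows from (H1) and the sublinearity in Lemma 2.1. For $T$, vanishing follows from antisymmetry.

(b) Each term has this property. For the middle term, apply (H5) to $u_n\rightharpoonup u$ and $\beta(v,u_n)\rightharpoonup\beta(v,u)$.

(c) Only the first term involves $p$, and $T(u^*,u,v)\le-T(v^*,v,u)=T(v^*,u,v)$. $\square$

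**Theorem 3.1.** *Let $C$ be a nonempty, bounded, closed and convex subset of the real reflexive Banach space $E$, and assume (H1)–(H5). Then there is $u\in\mathcal D(\mu)$ such that (1.1) holds for every $u^*\in A(u)$. In particular, $\Theta\neq\emptyset$.*

*Proof.* For $(w,w^*)\in\operatorname{Gr}(A)$, let
$$N(w,w^*)=\{x\in C:\Phi(w^*,x,w)\ge0\}.$$
This set contains $w$ by (a). Since $C$ is bounded and weakly closed, the set is weakly compact by (b) and Lemma 2.2.

**Step 1.** *These sets have a common point.* Otherwise, by compactness, finitely many of them, $N_i=N(w_i,w_i^*)$ for $i=1,\dots,m$, have empty intersection. The continuous function $d_i(x)=\operatorname{dist}(x,N_i)$ vanishes exactly on $N_i$, so $\sum_id_i>0$. Thus
$$f(x)=\frac{\sum_id_i(x)\,w_i}{\sum_id_i(x)}$$
is a continuous self-map of $\operatorname{co}\{w_1,\dots,w_m\}\subset C$. By Lemma 2.3 it has a fixed point $x$. Take any $x^*\in A(x)$. Whenever $d_i(x)>0$ we have $x\notin N_i$, and (c) gives
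$$\Phi(x^*,x,w_i)\le\Phi(w_i^*,x,w_i)<0.$$
Since $x=f(x)$ is a convex combination of these $w_i$, (2.1) yields $\Phi(x^*,x,x)<0$. This contradicts (a).

**Step 2.** *Any common point $u$ is as required.* Suppose that $\Phi(u^*,u,v)<0$ for some $u^*\in A(u)$ and $v\in C$. Put $v_n=u+(v-u)/n$ for $n\ge2$. By (H2), choose $v_n^*\in A(v_n)$ converging in norm to $u^*$. By (b), $\Phi(v_n^*,u,v)<0$ for large $n$. Since $\Phi(v_n^*,u,u)=0$, (2.1) gives $\Phi(v_n^*,u,v_n)<0$, which contradicts $u\in N(v_n,v_n^*)$. So (1.1) holds for every $u^*\in A(u)$. It forces $\mu(u,v)>-\infty$ for all $v\in C$, that is, $u\in\mathcal D(\mu)$. $\square$

**Remark 3.1.** Theorem 3.1 contains [9, Theorem 3.1] at full strength. That theorem assumes (H1)–(H5), with $H$-hemicontinuity in place of norm lower hemicontinuity (see Remark 2.1). Its weak continuity of $\beta(v,\cdot)$ and weak upper semicontinuity of $\mu(\cdot,v)$ imply the sequential versions used here. It also assumes that

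- $A$ has weakly compact values;
- $\mathcal D(\mu)\ne\emptyset$;
- $\gamma$ is compact.

None of these three conditions was used above. If $\gamma$ is compact, it sends weakly convergent sequences to norm convergent ones, and (H5) then follows from Lemma 2.1.

**Remark 3.2.** By (c), every $u\in\Theta$ lies in all the sets $N(w,w^*)$, and Step 2 gives the converse. So, under the hypotheses of Theorem 3.1, $\Theta$ is the intersection of these sets. It is therefore weakly compact, and each $u\in\Theta$ satisfies (1.1) with every $u^*\in A(u)$.

**Remark 3.3.** A tool of the strength of Brouwer's theorem is unavoidable, because [9, Theorem 3.1] already implies it. Let $C\subset\mathbb R^k$ be nonempty, compact and convex, and let $h:C\to C$ be continuous. Take $E=F=\mathbb R^k$, $T=0$, $J=0$, $A\equiv\{0\}$, $\gamma=\mathrm{id}$, $\beta(v,u)=v-u$ and $\mu(u,v)=\langle u-h(u),v-u\rangle$. All the hypotheses hold, and (1.1) at $v=h(u)$ reads $-\|u-h(u)\|^2\ge0$.

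## 4 Existence for GHLIP with an unbounded constraint set

Theorems 4.1 and 4.2 of [9] also follow under our weaker hypotheses. The argument is the usual truncation, used in [4, 9] and, for equilibrium problems, by Blum and Oettli [18].

**Theorem 4.1.** *Let $C\subset E$ be nonempty, closed and convex, and assume (H1)–(H5). Suppose that there are $u_0\in C$ and $r_0>0$ with the following property: for each $u\in C$ with $\|u-u_0\|>r_0$, some $v_0\in C$ satisfies $\|v_0-u_0\|<\|u-u_0\|$ and*
$$\Phi(u^*,u,v_0)\le0,\qquad\forall u^*\in A(u).\tag{4.1}$$
*Then $\Theta\ne\emptyset$. If (4.1) can always be achieved with strict inequality, then $\Theta$ is also bounded.*

*Proof.* Fix $r>r_0$ and let $C_r=\{x\in C:\|x-u_0\|\le r\}$. The hypotheses (H1)–(H5) pass to $C_r$. Hence Theorem 3.1 gives $u\in C_r$ and $u^*\in A(u)$ such that the convex function $g=\Phi(u^*,u,\cdot)$ is nonnegative on $C_r$.

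There is $z\in C$ with $\|z-u_0\|<r$ and $g(z)\le0$: take $z=u$ if $\|u-u_0\|<r$, and $z=v_0$ otherwise. If $g(v)<0$ for some $v\in C$, then (2.1) gives $g(z+t(v-z))<0$ for $0<t<1$. For small $t$ this point lies in $C_r$, a contradiction. Thus $g\ge0$ on $C$, and $u\in\Theta$.

In the strict case, any $u\in C$ with $\|u-u_0\|>r_0$ violates (1.1) at $v=v_0$, whatever the choice of $u^*\in A(u)$. So $\Theta$ is bounded. $\square$

## 5 Conclusions

On a bounded constraint set, solvability of GHLIP under (H1)–(H5) depends only on the three properties in Proposition 3.1 and the lower hemicontinuity of $A$. Weak compactness and Brouwer's theorem produce a point, and one test along a segment shows that it is a solution. This proves the main theorem of [9] without Nadler's theorem, the KKM lemma or compactness of the values of $A$. Under the coercivity condition (4.1), existence extends to unbounded constraint sets.

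## References

[1] P. D. Panagiotopoulos. Nonconvex energy functions. Hemivariational inequalities and substationarity principles. *Acta Mech.*, 48 (1983) 111–130.

[2] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

[3] P. D. Panagiotopoulos, M. Fundo, and V. Rădulescu. Existence theorems of Hartman–Stampacchia type for hemivariational inequalities and applications. *J. Glob. Optim.*, 15 (1999) 41–54.

[4] N. Costea and C. Lupu. On a class of variational-hemivariational inequalities involving set valued mappings. *Adv. Pure Appl. Math.*, 1 (2010) 233–246; arXiv:0904.4001.

[5] Y. Zhang and Y. He. On stably quasimonotone hemivariational inequalities. *Nonlinear Anal.*, 74 (2011) 3324–3332.

[6] G. J. Tang and N. J. Huang. Existence theorems of the variational-hemivariational inequalities. *J. Glob. Optim.*, 56 (2013) 605–622.

[7] R. Wangkeeree and P. Preechasilp. Existence theorems of the hemivariational inequality governed by a multi-valued map perturbed with a nonlinear term in Banach spaces. *J. Glob. Optim.*, 57 (2013) 1447–1464.

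[8] L. C. Ceng, J. C. Yao, and Y. H. Yao. Existence of solutions for a class of variational-hemivariational-like inequalities in Banach spaces. *Filomat*, 32 (2018) 3609–3622.

[9] K. Mahalik, C. Nahak, and R. P. Agarwal. Existence results for a class of hemivariational-like inequality problems. *An. Şt. Univ. Ovidius Constanţa*, (2026) 139–162. doi:10.2478/auom-2026-0023.

[10] K. Fan. A minimax inequality and applications. In *Inequalities III*, Academic Press, New York, 1972, 103–113.

[11] K. Fan. Some properties of convex sets related to fixed point theorems. *Math. Ann.*, 266 (1984) 519–537.

[12] H. Debrunner and P. Flor. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, 15 (1964) 445–447.

[13] F. E. Browder. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 177 (1968) 283–301.

[14] E. Tarafdar. On nonlinear variational inequalities. *Proc. Amer. Math. Soc.*, 67 (1977) 95–98.

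[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29 (1962) 341–346.

[16] R. E. Megginson. *An Introduction to Banach Space Theory*. Springer, New York, 1998.

[17] A. Granas and J. Dugundji. *Fixed Point Theory*. Springer, New York, 2003.

[18] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, 63 (1994) 123–145.
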